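\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\demo}{\hfill$\bullet$}

\begin{document}

\title{\bf Exact and Exponentially Convergent Distributed Anytime Algorithms for Separable Network Optimization}
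\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies dynamical systems that solve convex programs with coupled nonlinear constraints over a network without leaving the feasible set. The algorithm of Mestres and Cort\'es targets a regularized problem, needs a bounded feasible set or timescale separation, and assumes that certain local quadratic programs are feasible. When these programs are always feasible, we give a system with half as many states that converges to an exact optimizer from every feasible point and for all gains, exponentially under quadratic growth. We then remove the feasibility assumption: Slater's condition suffices for a locally Lipschitz, distributed and scalable anytime algorithm, which converges exponentially for strongly convex costs. This second algorithm uses a spanning tree and exactly initialized auxiliary states. We prove that exact initialization cannot be avoided in general.
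\end{abstract}

\section{Introduction}

When the output of an optimization algorithm drives a physical network, its transients are applied to the plant along with its limit. The constraints must then hold throughout the execution, in which case the algorithm is called anytime. This is hard to reconcile with a distributed implementation, because no agent can evaluate a constraint that involves the whole network. The usual remedy is to give each agent a share of every constraint and to adjust the shares over time. Two questions arise. Can this be done for nonlinear constraints with exact, global and fast convergence? And what is possible when an agent is unable to meet the share it receives?

\subsubsection*{Literature Review}
Our starting point is the work of Mestres and Cort\'es~\cite{MC}. Their algorithm, SP-SGF, encodes the shares with the constraint mismatch variables of~\cite{CC}, updates them by saddle-point dynamics, and feeds them to a local safe gradient flow~\cite{AC} at each agent. For strongly convex costs, they prove convergence to the optimizer of a regularized problem if the feasible set is bounded. Otherwise, they prove convergence to a neighborhood of that point under sufficient timescale separation.

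Later work has obtained stronger conclusions for \emph{affine} constraints. Tan et al.~\cite{Tan} and Liu et al.~\cite{Liu} let each agent solve its local problem exactly and update the shares with differences of Lagrange multipliers, as in primal decomposition~\cite{NN}. They obtain exact convergence in continuous and discrete time, respectively, with sublinear rates in~\cite{Liu} and a finite-time variant for quadratic programs in~\cite{Tan}. Wu et al.~\cite{WZCG} solve only quadratic programs, converge exactly, and prove a linear rate for equality constraints. Yong and Pati~\cite{YP} allow time-varying data and obtain exponential tracking for a regularized problem. In all four papers, each agent must be able to meet an arbitrary share of the constraints in which it takes part, typically through a local rank condition. The barrier method of~\cite{WMJ} handles affine coupling together with local constraints and converges to a neighborhood of the optimizer. We are not aware of a distributed anytime dynamical system with exact exponential convergence for nonlinear coupling constraints, with or without a local rank condition.

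\subsubsection*{Statement of Contributions}
We improve the convergence theorem of~\cite{MC} in two steps. First, we replace the cascade by a feedback loop (Theorem~\ref{th:main}). If the local quadratic programs are always feasible, the resulting system is anytime and converges to an exact optimizer for all gains and all initial values of the auxiliary variables. The feasible set may be unbounded and the cost need only be convex. Under quadratic growth we give an explicit exponential rate, which requires neither unique multipliers nor strict complementarity. A change of algorithm is needed here: SP-SGF can escape in finite time for every value of its timescale parameter (Example~\ref{ex:escape}). Under the rank condition of~\cite{MC}, this is the only way it can fail to reach its regularized target (Proposition~\ref{prop:sp}).

Second, we drop local feasibility altogether (Theorem~\ref{th:general}). Under Slater's condition for the network problem, we construct a locally Lipschitz anytime system with nearest-neighbor interactions and a number of states per agent that does not depend on the network. It converges exactly, and exponentially if the cost is strongly convex. It requires a rooted spanning tree and prescribed initial values for the auxiliary states. Proposition~\ref{prop:impossible} shows that, at this level of generality, no locally Lipschitz distributed algorithm works from an open set of initial conditions.

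\section{Preliminaries}

We collect here the tools used in the paper.\footnote{We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, $\dist$ for the distance to a set, $\one$ for a vector of ones, $\otimes$ for the Kronecker product and $M^\dagger$ for the pseudoinverse. Vector inequalities hold componentwise, and $u^\pm=\max\{\pm u,0\}$. A function $f$ is $\mu$-convex, $\mu\ge0$, if $f-\frac\mu2\norm{\cdot}^2$ is convex, and strongly convex if this holds for some $\mu>0$.} For $p$ inequality and $q$ equality constraints, let $m=p+q$ and
\[
K=\real^p_{\le0}\times\{0\}^q,\qquad K^\circ=\real^p_{\ge0}\times\real^q .
\]
Note that $\lambda^Tr\le0$ for all $\lambda\in K^\circ$ and $r\in K$.

\subsubsection*{Safe Gradient Flow}
For the problem of minimizing $f(x)$ subject to $c(x)\in K$, the safe gradient flow~\cite{AC} with gain $\alpha>0$ follows the velocity $\xi$ closest to $-\nabla f(x)$ among those with $\frac{\partial c}{\partial x}\xi+\alpha c(x)\in K$. Its multipliers solve a problem of the form
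\begin{equation}\label{eq:cone}
\min_{\lambda\in K^\circ}\ \tfrac12\lambda^TP\lambda-d^T\lambda ,
\end{equation}
whose optimality conditions are $\lambda\in K^\circ$, $d-P\lambda\in K$ and $\lambda^T(d-P\lambda)=0$. For $P$ positive definite, the minimizer is unique and locally Lipschitz in $(P,d)$. Indeed, $\norm{\lambda}\le\norm{P^{-1}}\norm d$, and adding the variational inequalities for two instances gives $\norm{\lambda-\lambda'}\le\norm{P^{-1}}(\norm{d-d'}+\norm{P-P'}\norm{\lambda'})$.

\subsubsection*{Differential Inclusions and Error Bounds}
Consider a differential inclusion on an open set whose right-hand side is upper semicontinuous with nonempty, convex and compact values. An absolutely continuous solution starts from every point, and a maximal solution that stays in a compact subset is defined for all $t\ge0$~\cite[\S7]{Fil}. We also use Hoffman's bound~\cite{Hof}: for a solvable finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the norm of its constraint violation. The following lemma converts such bounds into rates.

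\begin{lemma}[Decay of a family of Lyapunov functions]\label{lem:decay}
Let $\{V_z\}$ be nonnegative, locally absolutely continuous functions on $[0,\infty)$ and let $W=\inf_zV_z$. Suppose a measurable function $E$ and a constant $\rho>0$ satisfy $\dot V_z\le-E$ for every $z$ and $E\ge\rho W$, almost everywhere. Then $W(t)\le W(0)e^{-\rho t}$.
\end{lemma}
\begin{proof}
Integrating and taking the infimum gives $W(t)\le W(s)-\int_s^tE$ for $s\le t$. Hence $W$ is nonincreasing and $(1+\rho(t-s))W(t)\le W(s)$. It follows that $W(t)\le(1+\rho t/j)^{-j}W(0)$ for every $j$. Let $j\to\infty$.
\end{proof}

\section{Problem Statement}

Let $N\ge2$ agents communicate over a connected undirected graph. Agent $i$ decides $x_i\in\real^n$ and knows a convex cost $f_i:\real^n\to\real$, a map $g_i:\real^n\to\real^p$ with convex components, and an affine map $h_i:\real^n\to\real^q$ with linear part $A_i$. All these functions have locally Lipschitz derivatives. The network problem is
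\begin{equation}\label{eq:problem}
\min_{x\in\real^{nN}} f(x)=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad g(x)=\sum_{i=1}^Ng_i(x_i)\le0,\quad h(x)=\sum_{i=1}^Nh_i(x_i)=0 .
\end{equation}
Its feasible set, optimal value and set of optimizers are $\Fc$, $f^*$ and $X^*$. Let $c_i=(g_i,h_i)$, with Jacobian $J_i$, and write
\[
c(x)=(c_1(x_1),\dots,c_N(x_N)),\qquad J(x)=\operatorname{diag}(J_i(x_i)),\qquad C(x)=\sum_ic_i(x_i).
\]
Thus $x\in\Fc$ if and only if $C(x)\in K$. We set $\KK=K^N$ and $\KK^\circ=(K^\circ)^N$. We denote by $L$ the Kronecker product of the graph Laplacian with $I_m$, and by $\sigma$ its smallest positive eigenvalue. The range of $L$ consists of the vectors $b=(b_1,\dots,b_N)$ with $\sum_ib_i=0$, which we call \emph{balanced}. The next assumption is in force throughout.

\begin{assumption}[Solvability and Slater's condition]\label{as:slater}
The set $X^*$ is nonempty, $A=[A_1,\dots,A_N]$ has full row rank, and some $\tilde x$ satisfies $g(\tilde x)<0$ and $h(\tilde x)=0$.
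\end{assumption}

Every optimizer then has a Lagrange multiplier. For feasible problems, the assumption is weaker than the hypotheses of~\cite{MC}, which are strong convexity and linear independence of the active constraint gradients.

As in~\cite{MC}, we seek a dynamical system in $x$ and auxiliary states that is
\begin{enumerate}
\item \emph{distributed and scalable}: agents exchange information only with their neighbors, and the number of states per agent does not depend on $N$;
\item \emph{anytime}: $x(0)\in\Fc$ implies $x(t)\in\Fc$ for all $t\ge0$;
\item \emph{exact}: $x(t)$ converges to a point of $X^*$ for every $x(0)\in\Fc$.
\end{enumerate}

\section{Design of Algorithmic Solution}

We first quantify how far a given distribution of the constraints is from an admissible one, and then define the dynamics.

\subsection{An error bound for constraint mismatch variables}

Following~\cite{CC,MC}, give each agent a variable $y_i\in\real^m$ and replace $C(x)\in K$ by the local constraints $c(x)+Ly\in\KK$. Summing them over the agents shows that they imply $x\in\Fc$. The next result is a quantitative converse.

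\begin{lemma}[Rebalancing]\label{lem:rebalance}
Let $\bar x\in\Fc$ and let $b$ be balanced. There is a balanced $\bar b$ with
\[
c(\bar x)+\bar b\in\KK,\qquad \norm{b-\bar b}\le\sqrt N\,\dist(c(\bar x)+b,\KK).
\]
\end{lemma}
\begin{proof}
We treat each of the $m$ constraints separately. Let $u\in\real^N$ collect the corresponding entries of $c(\bar x)+b$. We replace $u$ by an admissible $\bar u$ with the same sum. For an equality, $\one^Tu=0$ and we take $\bar u=0$. For an inequality, $\norm{u^+}_1\le\norm{u^-}_1$. If $u^+=0$, take $\bar u=u$. Otherwise let $s=\norm{u^+}_1/\norm{u^-}_1\in(0,1]$ and $\bar u=-(1-s)u^-\le0$. Then $u-\bar u=u^+-su^-$ has zero sum. Since $u^+$ has at most $N-1$ nonzero entries,
\[
\norm{u-\bar u}^2=\norm{u^+}^2+s^2\norm{u^-}^2\le\norm{u^+}^2+\norm{u^+}_1^2\le N\norm{u^+}^2 .
\]
Adding over the constraints proves the bound.
\end{proof}

In particular, the set $Z^*=\{(x,y):x\in X^*,\ c(x)+Ly\in\KK\}$ is nonempty.

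\subsection{Safe gradient flow with multiplier feedback}

As in SP-SGF, agent $i$ computes its velocity from the quadratic program
\begin{equation}\label{eq:qp}
\min_{\xi_i\in\real^n}\ \tfrac12\norm{\xi_i+\nabla f_i(x_i)}^2\quad\text{s.t.}\quad J_i(x_i)\xi_i+\alpha\big(c_i(x_i)+(Ly)_i\big)\in K .
\end{equation}
The stacked optimality conditions of these programs are
\begin{equation}\label{eq:kkt}
\xi=-\nabla f(x)-J(x)^T\lambda,\qquad r:=J(x)\xi+\alpha(c(x)+Ly)\in\KK,\qquad\lambda\in\KK^\circ,\qquad\lambda^Tr=0 .
\end{equation}
Let $\Lambda(x,y)$ be the set of all $\lambda$ satisfying~\eqref{eq:kkt}. It is the product of the multiplier sets of the agents. Given $\kappa>0$, the \emph{multiplier-feedback safe gradient flow} (MF-SGF) is
\begin{equation}\label{eq:mf}
\dot x=-\nabla f(x)-J(x)^T\lambda,\qquad\dot y=-\kappa L\lambda,\qquad\lambda\in\Lambda(x,y).
\end{equation}
The update of $y$ has the form used by Tan et al.~\cite{Tan}. There, $\lambda_i$ is the multiplier of the fully solved local problem. Here it is the multiplier of~\eqref{eq:qp} at the current $x_i$, and no separation of timescales relates the two.

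\begin{remark}[Scalability and distributed character of MF-SGF]
Agent $i$ stores $n+p+q$ scalars, half as many as in SP-SGF, and sends $y_i$ and $\lambda_i$ to its neighbors. It needs no global constant, and it may use any of its multipliers if there are several.\demo
\end{remark}

\begin{assumption}[Local feasibility]\label{as:local}
For every $x\in\Fc$, every $y$ and every $i$, problem~\eqref{eq:qp} is feasible.
\end{assumption}

This is what~\cite[Assumption 2]{MC} requires once the compact set of auxiliary initial conditions is arbitrary; see Remark~\ref{rem:ext} for a version on compact sets. It follows from the sufficient condition given in~\cite{MC}, which we call the \emph{rank condition}: $J_i(x_i)$ has full row rank for all $i$ and all $x\in\Fc$.

Since $(Ly)_i$ takes every value in $\real^m$, Assumption~\ref{as:local} implies that each $A_i$ has full row rank. Let $\Oc$ be the set of $(x,y)$ at which each problem~\eqref{eq:qp} has a feasible point that satisfies the inequalities strictly. It is open because the $A_i$ have full row rank. It contains $\Fc\times\real^{Nm}$, as one sees by applying Assumption~\ref{as:local} with the inequality entries of $(Ly)_i$ increased by one.

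\begin{proposition}[Well-posedness of MF-SGF]\label{prop:well}
Under Assumption~\ref{as:local}, the right-hand side of~\eqref{eq:mf} is upper semicontinuous on $\Oc$, with nonempty, convex and compact values. Under the rank condition, it is single-valued and locally Lipschitz on a neighborhood of $\Fc\times\real^{Nm}$.
\end{proposition}
\begin{proof}
A feasible problem~\eqref{eq:qp} has a unique solution and, its constraints being affine, a nonempty convex set of multipliers. By~\eqref{eq:kkt}, $\Lambda$ has a closed graph. For the first claim it remains to prove local boundedness. Suppose $(x^j,y^j)\to(x,y)\in\Oc$, $\lambda^j\in\Lambda(x^j,y^j)$, $\norm{\lambda^j}\to\infty$ and $\lambda^j/\norm{\lambda^j}\to\bar\lambda\in\KK^\circ$. At each index, complementarity reads
\[
\norm{J^T\lambda}^2=-\nabla f^TJ^T\lambda+\alpha\lambda^T(c+Ly).
\]
Dividing by $\norm{\lambda^j}^2$ gives $J(x)^T\bar\lambda=0$ in the limit. Dividing by $\norm{\lambda^j}$ then gives $\bar\lambda^T(c(x)+Ly)\ge0$. For a strictly feasible $\tilde\xi$ we thus have $\bar\lambda^T(J(x)\tilde\xi+\alpha(c(x)+Ly))\ge0$, so the inequality entries of $\bar\lambda$ vanish. Since the $A_i$ have full row rank, $J(x)^T\bar\lambda=0$ forces $\bar\lambda=0$, a contradiction.

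Under the rank condition, $\lambda_i$ solves~\eqref{eq:cone} with $d=\alpha(c_i+(Ly)_i)-J_i\nabla f_i$ and $P=J_iJ_i^T$, which is positive definite near $\Fc$. This proves the second claim.
\end{proof}

\section{Invariance and Convergence Analysis}

We begin with feasibility, which does not depend on how $y$ evolves.

\begin{lemma}[Anytime property]\label{lem:anytime}
Every solution of~\eqref{eq:mf} satisfies $C(x(t))-e^{-\alpha t}C(x(0))\in K$. In particular, $x(0)\in\Fc$ implies $x(t)\in\Fc$ for as long as the solution exists.
\end{lemma}
\begin{proof}
Since $Ly$ is balanced, $\frac{d}{dt}\big(e^{\alpha t}C(x)\big)=e^{\alpha t}\sum_ir_i\in K$ almost everywhere. Integrate, and use that $K$ is a closed convex cone.
\end{proof}

All our convergence results rest on the next inequality. Related convexity estimates for centralized flows appear in~\cite{MJ,GM}.

\begin{lemma}[Dissipation inequality]\label{lem:diss}
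Let $f$ be $\mu$-convex with $\mu\ge0$. Let $x,u\in\real^{nN}$, $\lambda\in\KK^\circ$ and $\xi=-\nabla f(x)-J(x)^T\lambda$. Then
\[
\big(\nabla f(x)+\alpha(x-u)\big)^T\xi\le-\norm\xi^2-\alpha\Big(f(x)-f(u)+\frac\mu2\norm{x-u}^2\Big)-\lambda^T\big(J(x)\xi+\alpha c(x)-\alpha c(u)\big).
\]
If $\lambda\in\Lambda(x,y)$, the last term, with its sign, equals $\alpha\lambda^T(c(u)+Ly)$.
\end{lemma}
\begin{proof}
We have $\nabla f(x)^T\xi=-\norm\xi^2-\lambda^TJ(x)\xi$. The function $f+\lambda^Tc$ is $\mu$-convex and has gradient $-\xi$ at $x$, so
\[
(x-u)^T\xi\le f(u)-f(x)+\lambda^T(c(u)-c(x))-\tfrac\mu2\norm{x-u}^2 .
\]
Multiply by $\alpha$ and add. The final claim is the identity $\lambda^Tr=0$.
\end{proof}

\begin{theorem}[Exact and exponential convergence]\label{th:main}
Let Assumption~\ref{as:local} hold and take any $\alpha,\kappa>0$, $x_0\in\Fc$ and $y_0\in\real^{Nm}$. Fix $(x^*,y^*)\in Z^*$ and set
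\[
V_0=f(x_0)-f^*+\frac\alpha2\norm{x_0-x^*}^2+\frac\alpha{2\kappa}\norm{y_0-y^*}^2,\qquad\Bc=\Big\{x:\norm{x-x^*}^2\le\frac{2V_0}\alpha\Big\}.
\]
Every maximal solution of~\eqref{eq:mf} from $(x_0,y_0)$ has the following properties:
\begin{enumerate}
\item it is defined for all $t\ge0$, and $x(t)\in\Fc\cap\Bc$;
\item it converges to a point of $Z^*$, and $\int_0^\infty(f(x(t))-f^*)\,dt\le V_0/\alpha$;
\item if $f(x)-f^*\ge\frac\mu2\dist(x,X^*)^2$ on $\Fc\cap\Bc$ for some $\mu>0$, as is the case when $f$ is $\mu$-convex, then
\[
\frac\mu2\dist(x(t),X^*)^2\le f(x(t))-f^*\le V_0e^{-\rho t},\qquad\rho=\frac{\alpha\mu}{\alpha+\mu}\Big(1+\frac{2NB^2}{\kappa\sigma^2}\Big)^{-1},
\]
where $B=\max_{x\in\Bc}\norm{J(x)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:anytime}, $x(t)\in\Fc$, so $\Delta:=f(x)-f^*\ge0$. For any $z=(\bar x,\bar y)\in Z^*$ define
\[
V_z=\Delta+\frac\alpha2\norm{x-\bar x}^2+\frac\alpha{2\kappa}\norm{y-\bar y}^2,\qquad E=\norm\xi^2+\alpha\Delta,
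\]
where $\xi=\dot x$. Lemma~\ref{lem:diss} with $u=\bar x$ and $\mu=0$ gives, almost everywhere,
\begin{equation}\label{eq:Vdot}
\dot V_z\le-E+\alpha\lambda^T(c(\bar x)+Ly)-\alpha\lambda^TL(y-\bar y)=-E+\alpha\lambda^T(c(\bar x)+L\bar y)\le-E .
\end{equation}

(i) Taking $z=(x^*,y^*)$, the solution stays in the set $\{(x,y):x\in\Fc,\ V_z\le V_0\}$, which is a compact subset of $\Oc$. By Proposition~\ref{prop:well} it is defined for all times, and $x(t)\in\Bc$.

(ii) By~\eqref{eq:Vdot}, $\int_0^\infty E\le V_0$, which gives the integral bound. It also gives times $t_j\to\infty$ at which~\eqref{eq:kkt} holds and $E(t_j)\to0$. Passing to a subsequence, $(x(t_j),y(t_j))\to z=(\bar x,\bar y)$. Then $\bar x\in\Fc$ and $f(\bar x)=f^*$. Since $r(t_j)\in\KK$ and $\xi(t_j)\to0$, we also get $c(\bar x)+L\bar y\in\KK$. Hence $z\in Z^*$. The function $V_z$ is nonincreasing and tends to zero along $t_j$, so the whole solution converges to $z$.

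(iii) Fix a time at which~\eqref{eq:kkt} holds. Let $\bar x$ be the projection of $x$ onto the closed convex set $X^*$, and let $d=\norm{x-\bar x}$. The projection is nonexpansive, so $\bar x\in\Bc$. Since $r/\alpha\in\KK$,
\[
\dist(c(\bar x)+Ly,\KK)\le\norm{c(\bar x)-c(x)-J(x)\xi/\alpha}\le B(d+\norm\xi/\alpha).
\]
Apply Lemma~\ref{lem:rebalance} with $b=Ly$ and set $\bar y=y-L^\dagger(b-\bar b)$. Then $L\bar y=\bar b$, so $z=(\bar x,\bar y)\in Z^*$, and
\[
\norm{y-\bar y}^2\le\frac{2NB^2}{\sigma^2}\Big(d^2+\frac{\norm\xi^2}{\alpha^2}\Big).
\]
Let $\Gamma=NB^2/(\kappa\sigma^2)$. Using $d^2\le2\Delta/\mu$, we obtain
\[
V_z\le\Big(\frac1\alpha+\frac{1+2\Gamma}\mu\Big)\alpha\Delta+\frac\Gamma\alpha\norm\xi^2\le(1+2\Gamma)\Big(\frac1\alpha+\frac1\mu\Big)E=\frac E\rho .
\]
Thus $W=\inf_{z\in Z^*}V_z$ satisfies $E\ge\rho W$. By~\eqref{eq:Vdot} and Lemma~\ref{lem:decay}, $\Delta(t)\le W(t)\le V_0e^{-\rho t}$.
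\end{proof}

If $J$ is bounded, as it is for affine constraints, and $f$ is strongly convex, a single rate is valid for all initial conditions. As $\kappa\to\infty$, the rate tends to $\alpha\mu/(\alpha+\mu)$, which involves neither the graph nor the constraints.

\begin{remark}[Feasibility on a compact set]\label{rem:ext}
The proof uses Assumption~\ref{as:local} only through two consequences: each $A_i$ has full row rank, and the compact set in part (i) lies in $\Oc$. The theorem therefore holds under these two conditions alone.\demo
\end{remark}

We now return to SP-SGF. Let $f$ be strongly convex, and let $(x^\epsilon,y^\epsilon)$ minimize $f(x)+\frac\epsilon2\norm y^2$ subject to $c(x)+Ly\in\KK$. In SP-SGF, $\dot x_i$ is the solution of~\eqref{eq:qp}, and $y$ comes from saddle-point dynamics for this regularized problem, run at speed $1/\tau$. The signal $y(t)$ is continuous, does not depend on $x$, and tends to $y^\epsilon$~\cite{MC}. The convergence theorem of~\cite{MC} gives $x(t)\to x^\epsilon$ if $\Fc$ is bounded. Otherwise it gives convergence to a prescribed neighborhood of $x^\epsilon$ for small $\tau$, where, as in its proof, $x(0)$ must range over a compact set. The next two statements describe what happens for unbounded $\Fc$ and arbitrary $\tau$.

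\begin{proposition}[SP-SGF converges unless it escapes]\label{prop:sp}
Let $f$ be $\mu$-convex with $\mu>0$ and let the rank condition hold. For every $\tau>0$, every solution of SP-SGF with $x(0)\in\Fc$ that is defined on $[0,\infty)$ satisfies $x(t)\to x^\epsilon$. If $g_1,\dots,g_N$ are affine, all maximal solutions are defined on $[0,\infty)$.
\end{proposition}
\begin{proof}
The point $x^\epsilon$ minimizes $f$ subject to $c(x)+Ly^\epsilon\in\KK$, and has a multiplier $\lambda^\epsilon\in\KK^\circ$ by the rank condition. Let $\Delta=f(x)-f(x^\epsilon)$ and $\gamma=(\lambda^\epsilon)^T(c(x)+Ly^\epsilon)$, so that $\Delta\ge-\gamma$. From $r\in\KK$ we get $\dot\gamma\le-\alpha\gamma+o(1)$. Hence $\limsup\gamma\le0$ and $\liminf\Delta\ge0$.

Since $J(x^\epsilon)$ is onto, for large $t$ there is $u(t)\to x^\epsilon$ with $c(u)+Ly=c(x^\epsilon)+Ly^\epsilon\in\KK$. Let $V=\Delta+\frac\alpha2\norm{x-x^\epsilon}^2$. Lemma~\ref{lem:diss} and the bound $\alpha(u-x^\epsilon)^T\xi-\norm\xi^2\le\frac{\alpha^2}4\norm{u-x^\epsilon}^2$ give
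\[
\dot V\le\frac{\alpha^2}4\norm{u-x^\epsilon}^2-\alpha\Big(f(x)-f(u)+\frac\mu2\norm{x-u}^2\Big)\le-\alpha\Delta-\frac{\alpha\mu}4\norm{x-x^\epsilon}^2+o(1).
\]
Since $\liminf\Delta\ge0$, this yields $\dot V\le-\min\{\alpha,\mu/2\}V+o(1)$. Therefore $\limsup V\le0$ and $x(t)\to x^\epsilon$.

In the affine case, $u=x^\epsilon+J^\dagger L(y^\epsilon-y)$ is defined and bounded for all $t\ge0$. As $f$ is bounded below, the first inequality above bounds $\dot V$ by a constant, which excludes escape in finite time.
\end{proof}

\begin{example}[Resource allocation]\label{ex:escape}
Take $N=2$, $n=p=1$, $q=0$, $f_i=\frac12x_i^2$ and $g_i=e^{-x_i}-1$. This is the type of inequality simulated in~\cite{MC}, and the rank condition holds. By Theorem~\ref{th:main}, MF-SGF converges exponentially from every feasible point. For SP-SGF, fix any $\alpha,\epsilon,\tau>0$ and an auxiliary initial condition with $y_1-y_2=3$. There is $t_1>0$, independent of $x(0)$, such that $y_1-y_2\ge2$ on $[0,t_1]$. On that interval the constraint in~\eqref{eq:qp} imposes
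\[
\frac d{dt}e^{-x_1}\le-\alpha\big(e^{-x_1}-1+y_1-y_2\big)\le-\alpha .
\]
Choose the feasible point with $x_2(0)=0$ and $x_1(0)\ge0$ so large that $e^{-x_1(0)}<\alpha t_1$. The solution ceases to exist before $t_1$. The same argument applies to any continuous signal $y$ with this initial value that ignores $x$.\demo
\end{example}

\section{Anytime Optimization without Local Feasibility}

Assumption~\ref{as:local} fails for simple problems. Examples are the budget constraint $\sum_i\norm{x_i}^2\le1$, any problem with $q>n$, and any problem in which some agent does not appear in some constraint. In this section we use only Assumption~\ref{as:slater}.

\subsection{Necessity of exact initialization}

Consider a path with $N\ge2R+2$ agents, $n=1$, costs $f_i=\frac12(x_i-\omega_i)^2$, and a single constraint on $x_1+x_N$. Constraints that link distant agents are known to be an obstacle for the method of~\cite{WMJ}. We show that they are an obstacle for a general class of algorithms.

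An \emph{algorithm of range $R$} is a locally Lipschitz vector field on an open set of points $(\omega,x,z)$, where $z_i$ is a finite-dimensional auxiliary state of agent $i$. We require that $\dot\omega=0$ and that $\dot x_i$ depend only on the triples $(\omega_j,x_j,z_j)$ with $|i-j|\le R$. The vector field may depend on the graph and the constraint in any way. An initial condition is \emph{successful} if its solution exists for all $t\ge0$, is always feasible, and has $x(t)$ converging to the optimizer.

\begin{proposition}[Impossibility of robust initialization]\label{prop:impossible}
Consider any algorithm of range $R$.
\begin{enumerate}
\item For the constraint $x_1+x_N=0$, the successful initial conditions have empty interior in the hyperplane $M=\{(\omega,x,z):x_1+x_N=0\}$.
\item For the constraint $x_1+x_N\le0$, some $(\omega,x,z)$ with $x$ feasible is not successful.
\end{enumerate}
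\end{proposition}
\begin{proof}
(i) Suppose an open ball $S$ of $M$ consists of successful points. Each flow map $\Phi_t:S\to M$ is continuous and injective, so $S'=\bigcup_{t\ge0}\Phi_t(S)$ is open in $M$ by invariance of domain. On $S'$ we have $\dot x_1=-\dot x_N$. Use all variables except $x_N=-x_1$ as coordinates on $M$. The only coordinate on which both $\dot x_1$ and $\dot x_N$ can depend is $x_1$. Hence, on every open coordinate box contained in $S'$, $\dot x_1$ is a locally Lipschitz function of $x_1$ alone.

Fix $t$ and a point of $S$. Split $[0,t]$ into finitely many closed intervals, on each of which the solution stays in one such box. Solutions from nearby points stay in the same boxes on the same intervals. If they have the same $x_1(0)$, uniqueness for scalar equations shows, interval by interval, that they have the same $x_1(t)$. So $x_1(t)$ is locally constant, and hence constant, on each convex slice of $S$ on which $x_1(0)$ is fixed. This holds for all $t$. But $x_1(t)\to(\omega_1-\omega_N)/2$, which is not constant on a nonempty slice.

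(ii) Suppose all such points are successful. With $\omega=0$ and $x_1(0)<0$, the solution passes through a state with $\dot x_1>0$. Let $s$ be the value of $x_1$ there. Next take $\omega_N=-\omega_1=1-s$ and a feasible start with $x_N(0)<-s$. Since $x_N\to1-s$, there is a first time at which $x_N=-s$, and $\dot x_N\ge0$ at that time. Form an initial condition by copying agents $1,\dots,R+1$ from the first state and the other agents from the second. It has $x_1+x_N=0$ and $\dot x_1+\dot x_N>0$, so its solution leaves $\Fc$, a contradiction.
\end{proof}

Both problems have strongly convex costs and a nonvanishing constraint gradient. Any algorithm for the whole class must therefore prescribe its auxiliary initial state. Ours computes, in virtual variables, an approximate optimizer and an approximate Slater point. It periodically combines them into a feasible point, toward which all agents move together.

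\subsection{Relaxed flow for the virtual variables}

Virtual variables need not be feasible, so we may soften~\eqref{eq:qp}. We do so with a proximal term on the multiplier, as in stabilized sequential quadratic programming~\cite{Wri}. Agent $i$ holds $(v_i,b_i,\nu_i)\in\real^n\times\real^m\times\real^m$ and computes
\[
\lambda_i=\arg\min_{\lambda\in K^\circ}\ \tfrac12\norm{\nabla f_i(v_i)+J_i(v_i)^T\lambda}^2+\tfrac12\norm{\lambda-\nu_i}^2-\lambda^T(c_i(v_i)+b_i).
\]
This has the form~\eqref{eq:cone} with $P=I+J_iJ_i^T$, so $\lambda_i$ is a locally Lipschitz function of the state of agent $i$, defined everywhere. The \emph{relaxed flow} is
\begin{equation}\label{eq:relaxed}
\dot v=\xi:=-\nabla f(v)-J(v)^T\lambda,\qquad\dot b=-L\lambda,\qquad\dot\nu=\lambda-\nu-L\nu .
\end{equation}

\begin{lemma}[Convergence of the relaxed flow]\label{lem:relaxed}
If $b(0)$ is balanced, the solution of~\eqref{eq:relaxed} exists for all $t\ge0$ and converges, and the limit of $v$ lies in $X^*$. If $f$ is strongly convex, $v$ converges exponentially.
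\end{lemma}
\begin{proof}
The vector $b(t)$ stays balanced. The optimality conditions for $\lambda$ are
\begin{equation}\label{eq:soft}
r:=J(v)\xi+c(v)+b-(\lambda-\nu)\in\KK,\qquad\lambda\in\KK^\circ,\qquad\lambda^Tr=0 .
\end{equation}
Let $\Ec$ be the set of triples $z=(x^*,b^*,\nu^*)$ such that $\nu^*=\one\otimes\lambda^*$, $(x^*,\lambda^*)$ is a KKT pair of~\eqref{eq:problem}, $b^*$ is balanced, and $c(x^*)+b^*\in\KK$. It is nonempty by Assumption~\ref{as:slater} and Lemma~\ref{lem:rebalance}. For $z\in\Ec$, let $\ell_z(v)=f(v)+(\lambda^*)^TC(v)-f^*\ge0$ and
\[
V_z=\ell_z(v)+\tfrac12\norm{v-x^*}^2+\tfrac12(b-b^*)^TL^\dagger(b-b^*)+\tfrac12\norm{\nu-\nu^*}^2 .
\]
The third term has derivative $-\lambda^T(b-b^*)$. Since $(\nu^*)^Tb=0$, the derivative of $(\lambda^*)^TC(v)$ is
\[
(\nu^*)^TJ(v)\xi=(\nu^*)^T(r+\lambda-\nu)-(\lambda^*)^TC(v).
\]
Lemma~\ref{lem:diss} with $\alpha=1$ and $u=x^*$ therefore gives
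\[
\dot V_z\le-\norm\xi^2-\ell_z(v)+\lambda^T(c(x^*)+b^*)-(\lambda-\nu^*)^T(r+\lambda-\nu)+(\nu-\nu^*)^T(\lambda-\nu)-\nu^TL\nu .
\]
Here $\lambda^T(c(x^*)+b^*)\le0$ and $(\lambda-\nu^*)^Tr=-(\nu^*)^Tr\ge0$. Hence
\begin{equation}\label{eq:softV}
\dot V_z\le-\norm\xi^2-\norm{\lambda-\nu}^2-\nu^TL\nu-\ell_z(v).
\end{equation}
The solution is thus bounded and exists for all times. Along some sequence $t_j\to\infty$, the vectors $\xi$, $\lambda-\nu$ and $L\nu$ tend to zero and the state tends to some $\bar z=(\bar v,\bar b,\bar\nu)$. Then $\bar\nu=\one\otimes\bar\lambda$ with $\bar\lambda\in K^\circ$, and $\nabla f(\bar v)+J(\bar v)^T\bar\nu=0$. Passing to the limit in~\eqref{eq:soft} gives $c(\bar v)+\bar b\in\KK$ and $\bar\lambda^TC(\bar v)=0$. So $\bar z\in\Ec$. Since $V_{\bar z}$ is nonincreasing and tends to zero along $t_j$, the solution converges to $\bar z$.

Now let $f$ be $\mu$-convex with $\mu>0$, so that $x^*$ is unique. Define $\eta\ge0$ by
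\[
\eta^2=\norm\xi^2+\norm{\lambda-\nu}^2+\nu^TL\nu+\tfrac\mu2\norm{v-x^*}^2 .
\]
By~\eqref{eq:softV}, $\dot V_z\le-\eta^2$ for all $z\in\Ec$. By Lemma~\ref{lem:decay}, it suffices to show that $\inf_zV_z=O(\eta^2)$. The constants in $O(\cdot)$ below do not depend on $t$, because the state and $\lambda$ are bounded.

By~\eqref{eq:soft}, $c(x^*)+b=r+O(\eta)$. Lemma~\ref{lem:rebalance} then gives a balanced $b^*$ with $c(x^*)+b^*\in\KK$ and $b-b^*=O(\eta)$. Let $\lambda_{\rm av}\in K^\circ$ be the average of the $\lambda_i$. The bounds on $\lambda-\nu$ and $\nu^TL\nu$ give $\lambda=\one\otimes\lambda_{\rm av}+O(\eta)$. The definition of $\xi$ and the identity $\lambda^Tr=0$ now yield
\[
\nabla f(x^*)+J(x^*)^T(\one\otimes\lambda_{\rm av})=O(\eta),\qquad\lambda_{\rm av}^TC(x^*)=O(\eta).
\]
The multipliers of~\eqref{eq:problem} are the points of $K^\circ$ at which these two affine expressions vanish. By Hoffman's bound, some multiplier $\lambda^*$ satisfies $\lambda^*-\lambda_{\rm av}=O(\eta)$. In particular, $\lambda^*$ is bounded uniformly in $t$, and $\nu-\one\otimes\lambda^*=O(\eta)$. For the resulting $z\in\Ec$, the function $\ell_z$ and its gradient vanish at $x^*$, so $\ell_z(v)=O(\norm{v-x^*}^2)$. Hence $V_z=O(\eta^2)$.
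\end{proof}

To find a Slater point, the agents run a second copy of the relaxed flow on the problem
\begin{equation}\label{eq:interior}
\min_{w\in\real^{nN},\,\zeta\in\real^N}\ \frac12\sum_i\big(\norm{w_i}^2+\zeta_i^2\big)\quad\text{s.t.}\quad\sum_i\big(g_i(w_i)+e^{-\zeta_i}\one\big)\le0,\quad\sum_ih_i(w_i)=0 .
\end{equation}
It has the form~\eqref{eq:problem} and satisfies Assumption~\ref{as:slater}: take $w=\tilde x$ and all $\zeta_i$ large. By Lemma~\ref{lem:relaxed}, $w$ converges to a point $w^*$ with $g(w^*)<0$ and $h(w^*)=0$.

\subsection{Exact summation with smooth dynamics}

Certifying feasibility requires exact sums over the network. We compute them in stages triggered by a clock, a device from the simulation of discrete systems by differential equations~\cite{Bra}. A locally Lipschitz flow cannot erase a register in finite time. We clear the registers by running the computation backward, as in reversible computing~\cite{Ben}.

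Fix a rooted spanning tree of the graph. Agent $i$ knows its parent $\operatorname{pa}(i)$, its children $\operatorname{ch}(i)$, its depth $d_i$, and a common bound $D\ge\max_id_i$. None of this depends on the optimization problem. Let $T=2D+2$, and let $\chi:\real\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Each agent runs the oscillator
\begin{equation}\label{eq:clock}
\dot\varphi_i=\psi_i,\qquad\dot\psi_i=-\varphi_i,\qquad\varphi_i(0)=0,\quad\psi_i(0)=2T+1,
\end{equation}
so that $\varphi_i(t)=\varphi(t):=(2T+1)\sin t$. A \emph{summation block} with offset $\theta\in\{0,T\}$ and inputs $u_i$ consists of the registers
\begin{equation}\label{eq:sum}
\dot a_i=\psi_i\,\chi'(\varphi_i-\theta-D+d_i)\Big(u_i+\sum_{k\in\operatorname{ch}(i)}a_k\Big),\qquad
\dot s_i=\psi_i\,\chi'(\varphi_i-\theta-D-1-d_i)\,s_{\operatorname{pa}(i)},
\end{equation}
where the root uses its own $a_i$ in place of $s_{\operatorname{pa}(i)}$. The registers do not move while $\varphi\le\theta$.

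\begin{lemma}[Reversible summation]\label{lem:sum}
Let $I_j=[2j\pi,(2j+1)\pi]$. Suppose the registers vanish at time $2j\pi$, and $u_i(t)$ equals a constant $\bar u_i$ at all $t\in I_j$ with $\varphi(t)\ge\theta$. Then $s_i(t)=\sum_{k=1}^N\bar u_k$ for every $i$ and every $t\in I_j$ with $\varphi(t)\ge\theta+T$. Moreover, all registers vanish at time $(2j+1)\pi$.
\end{lemma}
\begin{proof}
Let $S_i$ be the sum of the $\bar u_k$ over the subtree rooted at $i$, and let $S$ be the total sum. We claim that on $I_j$
\[
a_i=\chi(\varphi-\theta-D+d_i)\,S_i,\qquad s_i=\chi(\varphi-\theta-D-1-d_i)\,S .
\]
These functions vanish at both ends of $I_j$, and $s_i=S$ when $\varphi\ge\theta+2D+2$. By uniqueness for linear equations, it suffices to check that they solve~\eqref{eq:sum}.

If $\chi'(\varphi-\theta-D+d_i)\ne0$, then $\varphi>\theta+D-d_i\ge\theta$. Thus $u_i=\bar u_i$, and each child $k$, having depth $d_i+1$, has $a_k=S_k$. The bracket in~\eqref{eq:sum} then equals $S_i$, as required. If $\chi'(\varphi-\theta-D-1-d_i)\ne0$, then $\varphi-\theta-D-d_i>1$. Thus $s_{\operatorname{pa}(i)}=S$, or $a_i=S$ if $i$ is the root, as required.
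\end{proof}

\subsection{Clocked anytime flow}

The \emph{clocked anytime flow} consists of the oscillators~\eqref{eq:clock} and the four components below. All auxiliary states other than the $\psi_i$ start at zero.
\begin{enumerate}
\item The relaxed flows for~\eqref{eq:problem} and~\eqref{eq:interior}, with the right-hand sides of agent $i$ multiplied by $\chi(-\varphi_i)$. They provide $v_i$ and $w_i$.
\item A summation block with offset $0$ and inputs $(A_iA_i^T,h_i(v_i),h_i(w_i))$. Writing its register $s_i$ as $(G_i,H_i^v,H_i^w)$, agent $i$ sets
\[
\hat v_i=v_i-A_i^TG_i^{-1}H_i^v,\qquad\hat w_i=w_i-A_i^TG_i^{-1}H_i^w .
\]
\item A summation block with offset $T$ and inputs $(g_i(\hat v_i),g_i(\hat w_i))$. Writing its register $s_i$ as $(P_i^v,P_i^w)$, agent $i$ computes the violation and the margin
\[
\delta_i=\Big(\max_{1\le k\le p}(P_i^v)_k\Big)^+,\qquad\beta_i=\Big(\max_{1\le k\le p}(P_i^w)_k\Big)^- .
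\]
\item The update of the decision variable,
\begin{equation}\label{eq:move}
\dot x_i=\chi(\varphi_i-2T)\,\beta_i\big(\beta_i(\hat v_i-x_i)+\delta_i(\hat w_i-x_i)\big).
\end{equation}
\end{enumerate}
If $q=0$, we take $\hat v=v$ and $\hat w=w$. If $p=0$, we take $\delta_i=0$ and $\beta_i=1$. The weights in~\eqref{eq:move} implement the classical way of restoring feasibility by mixing with a Slater point~\cite{Rob}.

Every term containing $G_i^{-1}$ has a factor that vanishes for $\varphi_i\le T$, and we define the term to be zero there. The vector field is then locally Lipschitz on the open set
\[
U=\{\text{states such that, for each }i,\ \varphi_i<T\text{ or }G_i\text{ is invertible}\}.
\]

\begin{theorem}[Anytime convergence under Slater's condition]\label{th:general}
Let Assumption~\ref{as:slater} hold. The clocked anytime flow is autonomous and locally Lipschitz on $U$. Each agent has $3n+8(p+q)+2q^2+3$ states, whose derivatives depend only on its own states and data and those of its neighbors. For every $x(0)\in\real^{nN}$, the solution exists in $U$ for all $t\ge0$ and is bounded. Moreover,
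\begin{enumerate}
\item if $x(0)\in\Fc$, then $x(t)\in\Fc$ for all $t\ge0$;
\item $x(t)$ converges to a point of $X^*$;
\item if $f$ is strongly convex, the convergence is exponential.
\end{enumerate}
\end{theorem}
\begin{proof}
Locality follows from~\eqref{eq:relaxed}, \eqref{eq:sum} and~\eqref{eq:move}. Each agent has $n$ decision states, $n+2m$ and $n+1+2m$ states for the two relaxed flows, $2$ for the oscillator, and $2(q^2+2q)$ and $4p$ for the two blocks. These add up to the stated number.

We construct the solution period by period. Since all $\varphi_i$ coincide, the virtual variables follow the two relaxed flows in the rescaled time $\vartheta(t)=\int_0^t\chi(-\varphi)$, and $\vartheta(2j\pi)=j\vartheta(2\pi)$ with $\vartheta(2\pi)>0$. On $I_j$ they are constant. Let $v^j$ and $w^j$ be the values of $v$ and $w$ there.

Suppose all registers vanish at time $2j\pi$, as they do for $j=0$. Apply Lemma~\ref{lem:sum} to the first block. At all $t\in I_j$ with $\varphi\ge T$, we have $G_i=AA^T$, $H_i^v=h(v^j)$ and $H_i^w=h(w^j)$. The matrix $AA^T$ is invertible, so the state stays in $U$. At those times, $\hat v$ and $\hat w$ equal the orthogonal projections $\hat v^j$ and $\hat w^j$ of $v^j$ and $w^j$ onto $\{h=0\}$. Hence Lemma~\ref{lem:sum} applies to the second block. Whenever $\varphi\ge2T$, all agents hold the same values
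\[
\delta_i=\delta^j:=\Big(\max_kg^k(\hat v^j)\Big)^+,\qquad\beta_i=\beta^j:=\Big(\max_kg^k(\hat w^j)\Big)^-,
\]
where $g^k$ is the $k$th component of $g$. All registers vanish again at time $(2j+1)\pi$ and stay at zero until $(2j+2)\pi$. By induction, this description holds in every period.

If $\beta^j=0$, then $x$ is constant on $[2j\pi,(2j+2)\pi]$. Otherwise,~\eqref{eq:move} reads on that interval
\begin{equation}\label{eq:segment}
\dot x=\chi(\varphi-2T)\,\beta^j(\beta^j+\delta^j)\,(z^j-x),\qquad z^j=\frac{\beta^j\hat v^j+\delta^j\hat w^j}{\beta^j+\delta^j},
\end{equation}
so $x(t)$ lies on the segment between $x(2j\pi)$ and $z^j$. The solution therefore exists for all times. It is bounded because the virtual variables are bounded, by Lemma~\ref{lem:relaxed}.

(i) We have $h(z^j)=0$ and, by convexity,
\[
g^k(z^j)\le\frac{\beta^j\delta^j-\delta^j\beta^j}{\beta^j+\delta^j}=0\qquad\text{for every }k .
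\]
Thus $z^j\in\Fc$. Since $\Fc$ is convex, the claim follows by induction on $j$.

(ii) By Lemma~\ref{lem:relaxed}, $v^j\to x^*$ for some $x^*\in X^*$, and $w^j\to w^*$. Since $h(w^*)=0$, also $\hat w^j\to w^*$. Since $g(w^*)<0$, there is $\beta_*>0$ with $\beta^j\ge\beta_*$ for all large $j$. Next, $\norm{\hat v^j-x^*}\le\norm{v^j-x^*}$ because $h(x^*)=0$. Also $\delta^j=O(\norm{v^j-x^*})$, because $g$ is locally Lipschitz and $g(x^*)\le0$. Hence, for large $j$,
\[
\norm{z^j-x^*}\le\norm{\hat v^j-x^*}+\frac{\delta^j}{\beta_*}\norm{\hat w^j-x^*}=O(\norm{v^j-x^*}).
\]
Let $\gamma=\exp\big(-\beta_*^2\int_0^{2\pi}\chi(\varphi-2T)\,dt\big)$. We have $\gamma<1$, since $\varphi$ reaches $2T+1$. Integrating~\eqref{eq:segment} gives, for large $j$,
\begin{equation}\label{eq:rec}
\norm{x((2j+2)\pi)-x^*}\le\gamma\norm{x(2j\pi)-x^*}+\norm{z^j-x^*}.
\end{equation}
Thus $x(2j\pi)\to x^*$. As $x(t)$ lies between $x(2j\pi)$ and $z^j$, we conclude that $x(t)\to x^*$.

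(iii) By Lemma~\ref{lem:relaxed} and $\vartheta(2j\pi)=j\vartheta(2\pi)$, the sequence $\norm{v^j-x^*}$ decays geometrically. So does $\norm{z^j-x^*}$ and, by~\eqref{eq:rec}, so does $\norm{x(2j\pi)-x^*}$. The segment property extends the bound to all $t$.
\end{proof}

\begin{remark}[Algorithm implementation]
The agents need no Slater point, no bound on the multipliers and no convexity or Lipschitz constant, and $x(0)$ may lie on the boundary of $\Fc$. On the other hand, the amplitude of the oscillators grows with $D$, the rate in (iii) is not explicit, and feasibility relies on exact initial values. By Proposition~\ref{prop:impossible}, some requirement of the last kind is unavoidable. When Assumption~\ref{as:local} holds, MF-SGF has none of these drawbacks.\demo
\end{remark}

\section{Conclusions}

We have given two distributed and scalable anytime algorithms that solve separable convex programs with nonlinear coupling constraints exactly. Under local feasibility, feeding the multipliers of the safe gradient flow back to the mismatch variables removes the need for regularization, timescale separation, bounded feasible sets and strong convexity. It also gives an explicit exponential rate under quadratic growth. Without local feasibility, Slater's condition is enough, given a spanning tree and an exact initialization, and the latter cannot be dispensed with in general. We have not treated nonsmooth costs, time-varying data or discretization. It also remains open to characterize the problems that admit an anytime algorithm with arbitrary auxiliary initial conditions.

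\end{document}
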